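# An Instance-Optimal Re-scaled Perceptron Algorithm for Conic Systems

Claude

*Autonomous unpublished manuscript*

The number of separation oracle calls needed to solve a homogeneous conic system is usually estimated from the dimension $n$ and the width $\tau$ of the cone $\mathcal F$ of feasible solutions. Such estimates can be exponentially too large for a particular cone. We determine the complexity of every cone, up to absolute constant factors. Let $\tau_r$ be the largest width that $\mathcal F$ can be given by $r$ re-scalings of the form $I+uu^\top$ with $\|u\|=1$. We give a deterministic re-scaled perceptron algorithm that is told nothing about $\mathcal F$ and stops after $O(\min_r\{r+1/\tau_r^2\})$ iterations, each with at most one oracle call and $O(n^2)$ operations. Conversely, suppose that $\mathcal F$ is known exactly and is then moved by an unknown linear map within distance $\varepsilon\le 1/2$ of the identity. We prove that the number of calls needed is $\Theta(1+\min_r\{r+\varepsilon^2/\tau_r^2\})$, for every $\mathcal F$ and $\varepsilon$, with or without randomization. The same formula, with inradius in place of width, gives the complexity of locating an unknown translate of any convex body.

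*Key words:* Convex Cones; Perceptron; Re-scaling; Separation Oracle; Instance Optimality

*MSC Subject Classification:* Primary: 90C60, 52A20; Secondary: 90C25

---

## 1. Introduction.

This paper concerns the conic system

$$Ax\in \mathbf{int}\,K,\qquad x\in X, \tag{1}$$

in which $X$ is a Euclidean space of dimension $n$, $A$ is linear, and $K$ is a regular cone. We assume that (1) has a solution, so that its solutions are the interior points of the *feasibility cone* $\mathcal F=\{x:Ax\in K\}$. The system is accessed only through a separation oracle for $\mathcal F$.

If $\mathcal F$ has width $\tau$, the perceptron algorithm solves (1) with $O(1/\tau^2)$ calls. Dunagan and Vempala [10] made the dependence on $\tau$ logarithmic for linear inequalities, by re-scaling the space so as to widen the cone. Belloni, Freund and Vempala [1] carried this over to (1) by means of a deep-separation oracle. Later re-scaling methods need only the ordinary oracle [20], and that of [9] calls it $O(n^3\ln(1/\tau))$ times. Cutting plane methods use $O(n\ln(n/\tau))$ calls ([23], [2], [14]). Recently Obozov and Gasnikov [19] found the exact worst-case order for sets that contain a ball of given radius within a given distance. For (1), their method makes $O(n\ln(1+1/(n\tau^2)))$ iterations of $O(n^2)$ operations each.

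All of these bounds describe the worst cone with given $n$ and $\tau$. The authors of [1, Remark 5.1] conceded that re-scaling loses to the ellipsoid method in the worst case. They suggested that it might run faster than its bound, and that its ability to widen a cone might have further uses. Freund and Vera [11] asked to what extent the geometry of a set and its oracle complexity are equivalent, and proved lower bounds for the worst members of certain families. What has been missing is a geometric quantity that measures the complexity of a *given* cone.

We show that re-scaling supplies this quantity. Imagine an algorithm that is told the best $r$ directions in which to stretch $\mathcal F$ by a factor of two, pays one unit for each, and then runs the perceptron algorithm. If $\tau_r$ is the width so obtained, its cost for the best $r$ is

$$\chi(\mathcal F)=\min_{r\ge0}\left\{r+\frac1{\tau_r^2}\right\}. \tag{2}$$

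Theorem 4.1 gives an elementary algorithm that achieves $O(\chi(\mathcal F))$ with no advice. Theorem 5.1, our main result, shows that for every cone $\mathcal F$, every randomized algorithm needs $\Omega(\chi(\mathcal F))$ calls on some bounded shear of $\mathcal F$, even if it knows $\mathcal F$. More precisely, it determines the complexity for perturbations of every size $\varepsilon\le1/2$. The constants depend on nothing, and no symmetry or smoothness is assumed. Up to a constant, (2) never exceeds the bounds listed above, and it can be exponentially smaller than all of them.

To our knowledge no such characterization was previously available. The lower bounds of [18], [4] and [19] are proved for specially constructed families. Gladin [12] gives an upper bound that adapts to the dimension of a subspace approximately containing the cuts. Bounds for Lipschitz minimization in terms of shattering dimensions appear in [5]. Measuring the difficulty of one instance against nearby alternatives is familiar from statistics; see [24] for stochastic optimization.

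Section 2 contains definitions, and Section 3 relates (2) to a convex program over inscribed ellipsoids. Section 4 presents the algorithm. Section 5 proves the lower bound. Section 6 treats particular cones and extends the result to convex bodies. We first describe the main ideas informally.

The algorithm stores a list of cuts, which define a re-scaling, together with a multiplier for each cut. As long as the multipliers are large enough, they certify that the re-scaling has not overshot any ellipsoid inscribed in $\mathcal F$. The query point is chosen so that no answer can hurt the certificate to first order, just as in the perceptron inequality $\|x+d\|^2\le\|x\|^2+1$.

The difficulty in the lower bound is that $\mathcal F$ is arbitrary. It need not be thin in any direction that permits a binary search, and its cuts need not come in opposite pairs. We use instead the contact normals of the optimal ellipsoid, which have mean zero. We re-weight them at $\Omega(\chi)$ different scales while preserving this property. A sparse random set of scales then contributes one random displacement each. Each displacement creates a test that a query is unlikely to pass without having seen it, and sparsity keeps the later displacements from spoiling the earlier tests.

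## 2. Preliminaries

**2.1 Notation** The unit ball is $\mathbb B$, and operators carry the spectral norm. For symmetric $B\succ0$ we write $E(z,B)=z+B\mathbb B$. If $0\prec\Sigma\preceq I$, then inspection of eigenvalues gives

$$\operatorname{tr}(I-\Sigma)\le-\ln\det\Sigma,\qquad\text{and}\qquad \operatorname{tr}(I-\Sigma)<\tfrac12\ \Longrightarrow\ -\ln\det\Sigma<1. \tag{3}$$

Operation counts refer to exact real arithmetic with square roots. No effort is made to optimize constants.

**2.2 Convex Cones** By a *cone* we mean a closed convex cone $\mathcal F\ne X$ with non-empty interior. Its dual is $\mathcal F^*=\{a:\langle a,x\rangle\ge0\text{ for all }x\in\mathcal F\}$. Its *width* $\tau(\mathcal F)\in(0,1]$ is the largest radius of a ball in $\mathcal F$ centered at a unit vector. Minimizing $\langle a,\cdot\rangle$ over an ellipsoid shows that

$$E(z,B)\subset\mathcal F\iff \|Ba\|\le\langle a,z\rangle\ \text{ for all }a\in\mathcal F^*. \tag{4}$$

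DEFINITION 2.1 *A dilation is a map $I+uu^\top$ with $\|u\|=1$. For an integer $r\ge0$, let $\tau_r$ be the maximum of $\tau(D\mathcal F)$ over all products $D$ of $r$ dilations. For $0<\varepsilon\le1$ put*

$$\chi_\varepsilon(\mathcal F)=\min_{r\ge0}\{r+\varepsilon^2/\tau_r^2\},\qquad \chi(\mathcal F)=\chi_1(\mathcal F).$$

The maximum exists by compactness. Note that $1\le\chi\le\varepsilon^{-2}\chi_\varepsilon$.

REMARK 2.1 We apply dilations to the cone, as in [21], [3] and [20]. The algorithms of [10] and [1] apply their inverses. The distinction matters in (2), because $O(1+\ln(1/\tau))$ inverse dilations along the center make any cone wide.

Three simple facts connect dilations with ellipsoids.

LEMMA 2.1 *For every $r$ there is an ellipsoid $E(z,B)\subset\mathcal F$ with $B\preceq I$, $\det B=2^{-r}$ and $\|z\|\le1/\tau_r$.*

PROOF. Choose $D$ and $z'$ with $z'+\mathbb B\subset D\mathcal F$ and $\|z'\|=1/\tau_r$. Then $\|D^{-1}\|\le1$ and $\det D=2^r$. Take $z=D^{-1}z'$ and $B=(D^{-1}D^{-\top})^{1/2}$. $\square$

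LEMMA 2.2 *If $0\prec B\preceq I$, there is a product $D$ of at most $-\ln\det B^2$ dilations such that $DB\mathbb B\supset\frac12\mathbb B$. It fixes every eigenvector of $B$ whose eigenvalue exceeds $1/2$.*

PROOF. Take an orthonormal eigenbasis of $B$. Along an eigenvector with eigenvalue $b$, dilate $\lfloor\log_2(1/b)\rfloor$ times. $\square$

LEMMA 2.3 *Let $E(z,B)\subset\mathcal F$ with $B\preceq I$, and let $\|S^{-1}\|\le1$. Then $E(Sz,B')\subset S\mathcal F$ for some $B'\preceq I$ with $\det B'\ge\det B$.*

PROOF. We have $SB\mathbb B=\tilde B\mathbb B$ for $\tilde B=(SB^2S^\top)^{1/2}$. The matrix $\tilde B^2$ has the same spectrum as $BS^\top SB\succeq B^2$, so the ordered eigenvalues of $\tilde B$ dominate those of $B$. Obtain $B'$ from $\tilde B$ by lowering to $1$ all eigenvalues that exceed $1$. $\square$

**2.3 Oracles** We use the ordinary oracle of [1].

DEFINITION 2.2 *An interior separation oracle for a convex set $C$ is a map that recognizes the points of $\mathbf{int}\,C$, and assigns to every other point $x$ a unit vector $d$ with $\langle d,x'-x\rangle\ge0$ for all $x'\in C$.*

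For a cone this means $d\in\mathcal F^*$ and $\langle d,x\rangle\le0$. An algorithm *succeeds* when it calls the oracle at an interior point. A single known cone is solved in one call, so the complexity of a cone must be defined through its neighbors.

DEFINITION 2.3 *Let $0<\varepsilon\le1/2$. The local complexity $N^{\rm det}_\varepsilon(\mathcal F)$ is the least $N$ such that some deterministic algorithm succeeds within $N$ calls on every cone $S\mathcal F$ with $\|S-I\|\le\varepsilon$, for every oracle. The algorithm may depend on $\mathcal F$ and $\varepsilon$ and may use unlimited computation. The number $N^{\rm ran}_\varepsilon(\mathcal F)$ is defined likewise for measurable randomized algorithms that succeed with probability at least $1/4$ on each instance.*

## 3. An Inscribed Ellipsoid Problem

Let $C$ be a cone and $\varepsilon>0$, or let $C$ be a convex body and $\varepsilon\ge0$. Consider

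$$\kappa_\varepsilon(C)=\min\left\{\varepsilon^2\|z\|^2+\operatorname{tr}(B^2-I)-\ln\det B^2\ :\ B\succ0,\ E(z,B)\subset C\right\}. \tag{5}$$

This is a convex program whose feasible level sets are compact, so the minimum is attained. It is a regularized form of the problem studied in [15] and [22]. For $\varepsilon=1$ the objective is twice the relative entropy of $N(z,B^2)$ with respect to $N(0,I)$; a one-constraint problem of this kind underlies confidence-weighted learning [8]. The optimality conditions are of John's type.

LEMMA 3.1 *A feasible pair $(z,B)$ solves (5) if and only if there are finitely many vectors $a_i$ and weights $\lambda_i>0$ with*

$$\|Ba_i\|=1,\quad \min_{x\in C}\langle a_i,x-z\rangle=-1,\quad \sum_i\lambda_ia_i=\varepsilon^2z,\quad B^{-2}=I+\sum_i\lambda_ia_ia_i^\top. \tag{6}$$

PROOF. The constraint says that $\|Ba\|+\min_{x\in C}\langle a,x-z\rangle\le0$ for all $a$ in a compact set. This set consists of the unit vectors of $C^*$ for a cone, and of all unit vectors for a body. The constraint functions are convex and smooth in $(z,B)$, and they and their gradients are continuous in $a$. A small ball about an interior point is a Slater point.

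Hence the Karush–Kuhn–Tucker conditions, with finitely many active $a_i$, are necessary and sufficient. Scale the $a_i$ so that $\|Ba_i\|=1$, call the multipliers $2\lambda_i$, and put $M=\sum\lambda_ia_ia_i^\top$. Stationarity in $z$ gives $\sum\lambda_ia_i=\varepsilon^2z$. Stationarity in $B$ gives $BM+MB=2(B^{-1}-B)$. Since $B\succ0$, the only solution of this equation is $M=B^{-2}-I$. $\square$

LEMMA 3.2 *Let $(z,B)$ solve (5) for a cone $\mathcal F$ and $0<\varepsilon\le1$. Then $B\preceq I$ and*

$$B^{-2}z=(1+\varepsilon^2)z,\qquad \varepsilon^2\|z\|^2=\operatorname{tr}(I-B^2)\le-\ln\det B^2=\kappa_\varepsilon. \tag{7}$$

*Moreover, $\chi_\varepsilon/5\le\kappa_\varepsilon\le(\ln4)\chi_\varepsilon$.*

PROOF. For a cone, the second condition in (6) means $a_i\in\mathcal F^*$ and $\langle a_i,z\rangle=1$. Thus $B^{-2}z=z+\sum\lambda_ia_i=(1+\varepsilon^2)z$, and $\varepsilon^2\|z\|^2=\sum\lambda_i$. Multiplying the last equation of (6) by $B^2$ and taking traces gives $\sum\lambda_i=\operatorname{tr}(I-B^2)$. Together with (3), this proves (7).

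The map $D$ of Lemma 2.2 uses $r\le\kappa_\varepsilon$ dilations and fixes $z$. So $D\mathcal F\supset z+\frac12\mathbb B$, and $\varepsilon^2/\tau_r^2\le4\varepsilon^2\|z\|^2\le4\kappa_\varepsilon$. Hence $\chi_\varepsilon\le5\kappa_\varepsilon$. For the other inequality, substitute the ellipsoid of Lemma 2.1 in (5). $\square$

## 4. Re-scaled Perceptron Algorithm

The algorithm is stated in Table 1. It keeps a vector $w$ and a list of pairs $(h_j,y_j)$, where $h_j\in\mathcal F^*$ is a scaled cut and $y_j$ is its multiplier.

Several of its ingredients have precedents. Matrices of the form $I+\sum h_jh_j^\top$ and their determinants appear in [6], [9] and [13]. Deleting cuts with a small score $\sigma_j$ is due to Vaidya [23]. Correcting the worst weight first, and retaining the contribution of a deleted cut, are also features of [19]. The new point is the comparison with every inscribed ellipsoid at once.

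> **Re-scaled Perceptron Algorithm with Multipliers**
>
> **Step 1 Initialization.** Given $x^0$ (by default $x^0=0$), set $w=2x^0$ and let the list be empty.
>
> **Step 2 Scores.** Let $H=I+\sum_jh_jh_j^\top$, $\ \sigma_j=\langle h_j,H^{-1}h_j\rangle$, and $q=\max\{2,\ \max_j\sigma_j/y_j^2\}$.
>
> **Step 3 Deletion.** If $q\sigma_i\le1/4000$ for some $i$, remove that pair and go to Step 2.
>
> **Step 4 Re-weighting.** If $q>2$, choose $i$ with $\sigma_i/y_i^2=q$. Set $h_i\leftarrow\sqrt{19/20}\,h_i$ and $y_i\leftarrow\sqrt{20/19}\,y_i$, and go to Step 2.
>
> **Step 5 Oracle Call.** Call the oracle at $x=H^{-1}\big(w+\sum_j\sigma_j^2y_j^{-3}h_j\big)$. If $x\in\mathbf{int}\,\mathcal F$, **Stop**. Otherwise it returns $d$.
>
> **Step 6 Update and Re-scaling.** Let $h=d/\big(16\langle d,H^{-1}d\rangle^{1/2}\big)$ and $g=H^{-1}h/8$. Set $w\leftarrow w+g$, and $y_j\leftarrow y_j-\langle h_j,g\rangle$ for all $j$. Append the pair $(h,1/8)$ and go to Step 2.

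Table 1: An iteration runs from one visit to Step 2 to the next.

The analysis uses the quantities

$$\Psi=\ln\det H-\|w\|^2+4\|x^0\|^2,\qquad \Pi=\sum_j\frac{\sigma_j^2}{y_j^2},\qquad \Phi=\Psi-\Pi,$$

all of which start at zero. We first record the invariants.

LEMMA 4.1 *At all times $y_j>0$ and $w-2x^0-\sum_jy_jh_j\in\mathcal F^*$. Immediately after Step 6, the updated scores satisfy $\sqrt{\sigma_j}\le2y_j$ for all $j$.*

PROOF. Step 3 adds $y_ih_i\in\mathcal F^*$ to the vector $w-2x^0-\sum y_jh_j$, and Step 4 leaves it unchanged. In Step 6 the sum $\sum y_jh_j$ changes by
$$h/8-\sum_j\langle h_j,g\rangle h_j=Hg-(H-I)g=g,$$
which is also the change in $w$.

On entering Step 6 we have $\sigma_j\le2y_j^2$ and

$$\langle g,Hg\rangle=\|g\|^2+\sum_j\langle h_j,g\rangle^2=2^{-14}. \tag{8}$$

By Cauchy–Schwarz,

$$|\langle h_j,g\rangle|\le2^{-7}\sqrt{\sigma_j}\le y_j/20. \tag{9}$$

So each old multiplier keeps at least $19/20$ of its value, while its score can only decrease as $H$ grows. The new pair has score at most $2^{-8}$ and multiplier $1/8$. $\square$

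The next lemma bounds the potential in terms of an arbitrary inscribed ellipsoid.

LEMMA 4.2 *Let $E(z,B)\subset\mathcal F$ with $B\preceq I$. Then at all times*

$$\Phi\le\Psi\le\Delta:=4\|z-x^0\|^2-\ln\det B^2.$$

PROOF. Initially $\Psi=0\le\Delta$, and Steps 3 and 4 decrease $\Psi$. It therefore suffices to consider the state just after Step 6.

The matrix $BH^{1/2}$ has positive eigenvalues, and $H^{1/2}=H^{-1/2}+\sum h_jh_j^\top H^{-1/2}$. Since $\operatorname{tr}(BH^{-1/2})\le n$,

$$\ln\det(BH^{1/2})\le\operatorname{tr}(BH^{1/2})-n\le\sum_j\langle H^{-1/2}h_j,Bh_j\rangle\le\sum_j\sqrt{\sigma_j}\,\|Bh_j\|.$$

Put $\bar w=w-2x^0$. By (4) and Lemma 4.1, the last sum is at most $2\sum y_j\langle h_j,z\rangle\le2\langle\bar w,z\rangle$. Consequently

$$\Psi\le-\ln\det B^2+4\langle\bar w,z-x^0\rangle-\|\bar w\|^2\le\Delta.\qquad\square$$

LEMMA 4.3 *Step 6 increases $\Phi$ by at least $7/4000$.*

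PROOF. The term $\ln\det H$ grows by $\ln(1+2^{-8})$. The new pair contributes at most $2^{-16}\cdot64=2^{-10}$ to $\Pi$.

For an old pair let $t_j=\langle h_j,g\rangle/y_j$. By (9) we have $|t_j|\le1/20$, so $(1-t_j)^{-2}\le1+2t_j+4t_j^2$. The old scores do not increase. Hence the old terms of $\Pi$, together with $\|w\|^2$, grow by at most

$$2\Big\langle w+\sum_j\frac{\sigma_j^2}{y_j^3}h_j,\ g\Big\rangle+\|g\|^2+4\sum_j\frac{\sigma_j^2}{y_j^4}\langle h_j,g\rangle^2.$$

The first term equals $2\langle Hx,g\rangle=\langle x,h\rangle/4\le0$. By (8) and $\sigma_j\le2y_j^2$, the rest is at most $16\cdot2^{-14}=2^{-10}$. Finally, $\ln(1+2^{-8})-2^{-9}>7/4000$. $\square$

LEMMA 4.4 *A deletion decreases $\Phi$ by at most $3/4000$. A re-weighting increases $\Phi$ by at least $1/500000$.*

PROOF. Both steps replace $H$ by $H'=H-\theta h_ih_i^\top$, with $\theta=1$ and $\theta=1/20$ respectively. Let $P_{ij}=\langle h_i,H^{-1}h_j\rangle$. Then $\sigma_i<1$, $P_{ij}^2\le\sigma_i\sigma_j$, and
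$$\sum_jP_{ij}^2=\langle H^{-1}h_i,(H-I)H^{-1}h_i\rangle\le\sigma_i.$$
With $\gamma=\theta/(1-\theta\sigma_i)$, the rank-one update formulas give

$$\ln\det H'-\ln\det H=\ln(1-\theta\sigma_i)\ge-\gamma\sigma_i,\qquad \tilde\sigma_j:=\langle h_j,H'^{-1}h_j\rangle=\sigma_j+\gamma P_{ij}^2 .$$

Here $h_j$ and $y_j$ denote the old values. Therefore

$$\sum_j\frac{\tilde\sigma_j^2-\sigma_j^2}{y_j^2}=\sum_j\gamma P_{ij}^2\,\frac{2\sigma_j+\gamma P_{ij}^2}{y_j^2}\le\gamma(2+\gamma\sigma_i)\,q\sigma_i.$$

Modifying or removing pair $i$ then multiplies its term $\tilde\sigma_i^2/y_i^2$ by $(1-\theta)^3$. Using $\tilde\sigma_i\ge\sigma_i$ and $q\ge2$, the change in $\Phi$ is at least

$$\big(1-(1-\theta)^3\big)\frac{\sigma_i^2}{y_i^2}-\gamma\left(\tfrac52+\gamma\sigma_i\right)q\sigma_i. \tag{10}$$

In a deletion, $q\sigma_i\le1/4000$ and $\gamma\le8000/7999$, so (10) is at least $-3/4000$. In a re-weighting, $\sigma_i^2/y_i^2=q\sigma_i>1/4000$ and $\gamma\le1/19$. So (10) is at least $(0.1426-0.1344)\,q\sigma_i>1/500000$. $\square$

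THEOREM 4.1 *Let $E(z,B)\subset\mathcal F$ with $B\preceq I$, and let $\Delta$ be as in Lemma 4.2. The algorithm solves (1) with at most $1+1000\Delta$ oracle calls. It performs $O(1+\Delta)$ iterations, each of $O(n\min\{n,1+\Delta\})$ operations.*

*In particular, for $x^0=0$ it makes at most $1+4000\chi(\mathcal F)$ calls and $O(n\chi\min\{n,\chi\})$ operations in total.*

PROOF. Suppose the updates in Steps 3, 4 and 6 have been executed $k_3,k_4,k_6$ times. Then $k_3\le k_6$, and Lemmas 4.2–4.4 give

$$\frac{k_6}{1000}+\frac{k_4}{500000}\le\frac{7k_6-3k_3}{4000}+\frac{k_4}{500000}\le\Delta.$$

This bounds the numbers of calls and iterations.

On entering Step 6 every score exceeds $1/8000$, while $\sum\sigma_j=\operatorname{tr}(I-H^{-1})\le n$. So the list always has length $m\le\min\{8000n+1,1000\Delta\}$. Store the vectors $H^{-1}h_j$. The identity $H^{-1}=I-\sum_j(H^{-1}h_j)h_j^\top$ applies $H^{-1}$ to a vector in $O(n(m+1))$ operations. Each iteration changes $H$ by rank one, so the Sherman–Morrison formula updates the stored vectors at the same cost.

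For the last claim, Lemma 2.1 provides an ellipsoid with $\Delta\le4/\tau_r^2+r\ln4$ for every $r$. $\square$

## 5. Probabilistic Analysis of the Lower Bound.

We isolate the information about a cone that the construction needs.

DEFINITION 5.1 *A contact system in a Euclidean space $Z$ is a finite non-empty family of vectors $b_i$ and weights $\lambda_i>0$ with two properties. First, $\sum\lambda_ib_i=0$. Second, with $\Sigma=(I+\sum\lambda_ib_ib_i^\top)^{-1}$, the numbers $\langle b_i,\Sigma b_i\rangle$ are all equal and at least $1/2$. Its depth is $\Lambda=-\ln\det\Sigma$.*

The first lemma unfolds a contact system into a chain of scales. The weights in its proof are regularized $\ell_1$ Lewis weights ([17], [7]).

LEMMA 5.1 *For every contact system there are an integer $T\ge(\Lambda-1)/4$, matrices $I\succeq\Sigma_0\succeq\dots\succeq\Sigma_T=\Sigma$, and finitely supported random vectors $\xi_1,\dots,\xi_T$ such that:*

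*(i) $\mathbb E\xi_t=0$ and $\langle\xi_t,\Sigma_t\xi_t\rangle=1$;*

*(ii) every value of $\xi_t$ has the form $\alpha b_i$ with $0<\alpha\le\sqrt2$;*

*(iii) $\mathbb E[\Sigma_t\xi_t\xi_t^\top\Sigma_t]\preceq3(\Sigma_{t-1}-\Sigma_t)$.*

PROOF. For positive weights $\mu=(\mu_i)$ define

$$M(\mu)=\sum_i\mu_ib_ib_i^\top,\qquad\Sigma(\mu)=(I+M(\mu))^{-1},\qquad\ell_i(\mu)=\langle b_i,\Sigma(\mu)b_i\rangle^{1/2},$$

and let $\delta(\mu)=\operatorname{tr}(I-\Sigma(\mu))=\sum\mu_i\ell_i(\mu)^2$. Call $\mu$ *balanced* if $\sum\mu_i\ell_i(\mu)b_i=0$. The weights $\lambda$ are balanced.

Let $\mu$ be balanced with $\delta=\delta(\mu)\ge1/2$, and put $\rho=1+1/\delta$. On the box $\mu/\rho^2\le\mu'\le\mu/\rho$ we have $\Sigma(\mu)\preceq\Sigma(\mu')\preceq\rho^2\Sigma(\mu)$. Hence the continuous map

$$\mu'\ \mapsto\ \left(\frac{\mu_i\,\ell_i(\mu)}{\rho\,\ell_i(\mu')}\right)_i$$

sends the box into itself. By Brouwer's theorem it has a fixed point $\mu'$. This point is balanced, and we call it the successor of $\mu$.

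For every eigenvalue $m$ of $M(\mu)$,

$$\ln\frac{1+m}{1+m/\rho^2}\le(\rho^2-1)\frac m{1+m},\qquad \frac1{1+m/\rho}-\frac1{1+m}\ge\Big(1-\frac1\rho\Big)\frac m{(1+m)^2}.$$

Also $(\rho^2-1)\delta=2+1/\delta\le4$ and $1-1/\rho=1/(1+\delta)\ge1/(3\delta)$. Since $M(\mu)/\rho^2\preceq M(\mu')\preceq M(\mu)/\rho$, we obtain

$$\ln\frac{\det\Sigma(\mu')}{\det\Sigma(\mu)}\le4,\qquad\frac1\delta\,\Sigma(\mu)M(\mu)\Sigma(\mu)\preceq3\big(\Sigma(\mu')-\Sigma(\mu)\big). \tag{11}$$

Starting from $\mu^0=\lambda$, take successors until $\delta(\mu^T)<1/2$. This happens eventually, since each step divides the weights by at least $1+1/\dim Z$. By (3) and (11), $\Lambda\le4T+1$.

Put $\Sigma_t=\Sigma(\mu^{T-t})$. For $t\ge1$ and $\mu=\mu^{T-t}$, let $\xi_t=b_i/\ell_i(\mu)$ with probability $\mu_i\ell_i(\mu)^2/\delta(\mu)$. Balance gives (i). The inequality $\ell_i(\mu)\ge\ell_i(\lambda)\ge1/\sqrt2$ gives (ii). Since $\mathbb E\xi_t\xi_t^\top=M(\mu)/\delta(\mu)$, (11) gives (iii). $\square$

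We now construct a random instance. Fix $z\ne0$ in $X$ and a contact system in $Z=z^\perp$. Write points of $X$ as $sz+u$ with $u\in Z$. Let $\mathcal F$ be a cone such that

$$s+\langle b_i,u\rangle\ge0\quad\text{for all }i\text{ and all }sz+u\in\mathcal F. \tag{12}$$

For $v\in Z$ define the *shear* $S_v(sz+u)=sz+u+sv$. It is invertible, and $\|S_v-I\|=\|v\|/\|z\|$.

Let $L=2^{14}$ and $p=1/(100L^2)$. For $t=1,\dots,T$ draw $\xi_t$ as in Lemma 5.1, a number $\theta_t$ uniform on $[0,L]$, and a bit $\beta_t$ with mean $p$, all independently. Put

$$v_t=\sum_{j\le t}\beta_j\theta_j\Sigma_j\xi_j,\qquad v=v_T.$$

The hidden cone will be $S_v\mathcal F$. Define the non-random seminorm $|u|_t=\mathbb E|\langle\xi_t,u\rangle|$ and the random *test cone*

$$C_t=\{sz+u:\ |u-sv_t|_t\le4s,\ \ \langle\xi_t,u-sv_t\rangle\ge-4s\}.$$

This is a polyhedral cone determined by the variables with index at most $t$. Its interior points have $s>0$. Call $t$ *active* if $\beta_t=1$. Call $t$ *valid* if $|v-v_t|_t\le1$ and $|\langle\xi_t,v-v_t\rangle|\le1$.

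LEMMA 5.2 *(i) With probability at least $0.99$, $\|v\|^2\le\operatorname{tr}(I-\Sigma)$.*

*(ii) Each $t$ is active but not valid with probability at most $p/50$.*

*(iii) If $t$ is valid, then $S_v\mathcal F\subset C_t$.*

PROOF. The terms of $v$ are independent with mean zero, and $\mathbb E\beta_j\theta_j^2=1/300$. By Lemma 5.1(iii) their covariances telescope:

$$\mathbb E(v-v_t)(v-v_t)^\top\preceq(\Sigma_t-\Sigma_T)/100.$$

Taking $t=0$, then the trace, and applying Markov's inequality proves (i).

The vector $v-v_t$ is independent of $\xi_t$, so $\mathbb E\langle\xi_t,v-v_t\rangle^2\le1/100$. By Jensen's inequality, $\mathbb E|v-v_t|_t^2\le1/100$ as well. Thus $t$ fails to be valid with probability at most $1/50$. This event is independent of $\beta_t$, which proves (ii).

Let $sz+u\in\mathcal F$. Summing (12) with weights $\lambda_i$ shows that $s\ge0$. By Lemma 5.1(ii), every value of $\xi_t$ satisfies $\langle\xi_t,u\rangle\ge-\sqrt2\,s$. Since $\xi_t$ has mean zero, $|u|_t$ is twice the mean of the negative part of $\langle\xi_t,u\rangle$, so $|u|_t\le2\sqrt2\,s$. If $t$ is valid, it follows that $|u+s(v-v_t)|_t\le4s$ and $\langle\xi_t,u+s(v-v_t)\rangle\ge-4s$. This is (iii). $\square$

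LEMMA 5.3 *Condition on all the bits, with $\beta_t=1$, and on $(\xi_j,\theta_j)$ for $j<t$. Then every fixed $x$ lies in $\mathbf{int}\,C_t$ with probability at most $1/32$.*

PROOF. We may assume $x=z+u$. Put $\bar u=u-v_{t-1}$. Membership in $C_t$ requires

$$|\bar u-\theta_t\Sigma_t\xi_t|_t\le4\qquad\text{and}\qquad\theta_t\le4+\langle\xi_t,\bar u\rangle.$$

If $|\bar u|_t\le260$, the second inequality has probability at most $(4+|\bar u|_t)/L<1/32$.

If $|\bar u|_t>260$, fix $\xi_t$ and suppose that some $\theta_t\in[0,L]$ satisfies the first inequality. Then $L|\Sigma_t\xi_t|_t\ge256$. Any two such values of $\theta_t$ differ by at most $8/|\Sigma_t\xi_t|_t\le L/32$. $\square$

We allow algorithms to work in $R\ge1$ rounds of at most $Q\ge1$ simultaneous calls. The sequential case is $Q=1$. As in the classical constructions [18], the oracle will reveal only the first test that a query fails.

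PROPOSITION 5.1 *Assume (12). There is a distribution on pairs, consisting of a vector $v\in Z$ with $\|v\|^2\le\operatorname{tr}(I-\Sigma)$ and an oracle for $S_v\mathcal F$, with the following property. Every randomized algorithm that succeeds on it with probability at least $1/4$ satisfies*

$$R\log_2(2Q)\ge c_0(1+\Lambda),$$

*where $c_0>0$ is an absolute constant.*

PROOF. For a set $W$ of active indices, define a partial oracle $\mathcal O_W$. At $x$ it finds the least $t\in W$ with $x\notin\mathbf{int}\,C_t$. It returns a unit vector $d\in C_t^*$ with $\langle d,x\rangle\le0$, chosen by a fixed measurable rule from $x$ and $C_t$. If there is no such $t$, it halts the run.

Let $V$ be the set of indices that are both active and valid. The oracle for $S_v\mathcal F$ answers as $\mathcal O_V$ does, and gives any correct answer where $\mathcal O_V$ would halt. It is correct by Lemma 5.2(iii).

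Fix the random seed of the algorithm. Let $G_W$ be the event that its run against $\mathcal O_W$ is halted within $R$ rounds. Success implies $G_V$. The set $V$ depends on the later displacements, so we bound $G_W$ for each fixed $W$ and then take a union bound.

Condition on the bits and fix $W=\{t_1<\dots<t_l\}$. Give a query the *rank* $j$ if $C_{t_j}$ is the first test it fails, and the rank $l+1$ if it fails none. Let $J_i$ be the largest rank in the first $i$ rounds, with $J_0=0$. Fix integers $0=j_0\le j_1\le\dots\le j_R=l+1$.

Suppose $j_i>j_{i-1}$. The event $\{J_1=j_1,\dots,J_{i-1}=j_{i-1}\}$ is determined by the first $j_{i-1}$ tests, and on this event so are the queries of round $i$. For $J_i=j_i$, one of these queries must pass the next $j_i-j_{i-1}-1$ tests. By repeated use of Lemma 5.3, this has conditional probability at most
$$Q\cdot32^{-(j_i-j_{i-1}-1)}.$$
If $j_i=j_{i-1}$, this bound exceeds one and holds trivially.

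So the whole sequence has probability at most $(32Q)^R32^{-l}$. There are $\binom{l+R}{R-1}\le2^{l+R}$ sequences, whence

$$\mathbb P(G_W\mid\beta)\le(64Q)^R\,16^{-|W|}.$$

Let $k$ be the number of active indices. Summing over the at most $2^k$ sets $W$ with $|W|\ge k/2$ gives

$$\mathbb P(\text{success and }|V|\ge k/2\mid\beta)\le(64Q)^R\,2^{-k}. \tag{13}$$

Put $\bar k=pT$, and suppose that $\bar k\ge100$ and $(64Q)^R\le2^{\bar k/4}$. By Chebyshev's inequality, $k<\bar k/2$ has probability at most $4/\bar k\le0.04$. By Lemma 5.2(ii) and Markov's inequality, $k-|V|>\bar k/4$ has probability at most $0.08$. Outside these two events, $|V|\ge k/2$ and $k\ge\bar k/2$. By (13), the probability of success is therefore at most $0.12+2^{-25}$. This holds for every seed.

The required distribution is obtained by conditioning on the event of Lemma 5.2(i). Under it, the probability of success is still below $1/4$.

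Hence an algorithm with success probability at least $1/4$ has either $\bar k<100$ or $6R\log_2(2Q)>\bar k/4$. In both cases $R\log_2(2Q)\ge\max\{1,pT/100\}$. Since $1+\Lambda\le2+4T$, we may take $c_0=(2+400/p)^{-1}$. $\square$

We can now determine the local complexity of every cone.

THEOREM 5.1 *There is an absolute constant $c>0$ such that, for every cone $\mathcal F$ in every dimension and every $0<\varepsilon\le1/2$,*

$$c\,\big(1+\chi_\varepsilon(\mathcal F)\big)\ \le\ N^{\rm ran}_\varepsilon(\mathcal F)\ \le\ N^{\rm det}_\varepsilon(\mathcal F)\ \le\ 1+16000\,\chi_\varepsilon(\mathcal F).$$

*The lower bound holds even if the perturbation is known to be a shear. For algorithms with $R$ rounds of $Q$ calls, it holds for $R\log_2(2Q)$.*

PROOF. For the upper bound, take $E(z,B)$ from Lemma 2.1 for the $r$ that attains $\chi_\varepsilon$. Run the algorithm of Table 1 from $x^0=2z$. If $\|S-I\|\le\varepsilon$, then $\|(2S)^{-1}\|\le1$. Lemma 2.3 gives $E(2Sz,B')\subset S\mathcal F$ with $B'\preceq I$ and $\det B'\ge2^{-r}$. For this ellipsoid,
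$$\Delta\le16\varepsilon^2/\tau_r^2+r\ln4\le16\chi_\varepsilon,$$
and Theorem 4.1 applies.

For the lower bound, suppose first that $\kappa_\varepsilon\le2$. Then $\chi_\varepsilon\le10$ by Lemma 3.2, and it is enough to note that one call is needed.

Now let $\kappa_\varepsilon>2$. Take $z,B,a_i,\lambda_i$ from Lemma 3.1, and put $b_i=a_i-z/\|z\|^2$. Since $\langle a_i,z\rangle=1$, each $b_i$ lies in $Z=z^\perp$. Since $a_i\in\mathcal F^*$, condition (12) holds. Projecting $\sum\lambda_ia_i=\varepsilon^2z$ onto $Z$ gives $\sum\lambda_ib_i=0$.

By (6) and (7), $B^2$ acts as $(1+\varepsilon^2)^{-1}$ on $z$ and as $\Sigma=(I+\sum\lambda_ib_ib_i^\top)^{-1}$ on $Z$. Thus
$$\Lambda=\kappa_\varepsilon-\ln(1+\varepsilon^2)\ge\kappa_\varepsilon-1>1,$$
and (3) gives $\delta:=\operatorname{tr}(I-\Sigma)\ge1/2$. Let $\eta=\varepsilon^2/(1+\varepsilon^2)\le1/2$. By (7), $\varepsilon^2\|z\|^2=\delta+\eta$. Therefore

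$$\langle b_i,\Sigma b_i\rangle=\|Ba_i\|^2-\frac1{(1+\varepsilon^2)\|z\|^2}=1-\frac\eta{\delta+\eta}\ge\frac12.$$

So the $b_i$ and $\lambda_i$ form a contact system, and Proposition 5.1 applies. Its shears satisfy $\|S_v-I\|^2\le\delta/\|z\|^2\le\varepsilon^2$. Finally, $1+\Lambda\ge\kappa_\varepsilon\ge(1+\chi_\varepsilon)/6$ by Lemma 3.2. $\square$

REMARK 5.1 Since $\chi\le4\chi_{1/2}$, the algorithm of Table 1 started at the origin makes $O(N^{\rm ran}_{1/2}(\mathcal F))$ calls on every cone $\mathcal F$. It thus matches, up to a constant, the best randomized method designed for the neighborhood of that one cone. This is the sense in which it is instance-optimal. The lower bound concerns the ordinary oracle only. It does not restrict methods that read $A$ or that use the deep-separation oracle of [1].

## 6. The Complexity of Some Cones, and of Convex Bodies

**6.1 Comparison with Other Condition Measures** By Lemma 3.2 we may work with $\kappa_\varepsilon$ in place of $\chi_\varepsilon$. Let $\omega(\mathcal F)$ be the standard Gaussian measure of $\mathcal F$. Cutting through Gaussian centroids, in the manner of [2], solves (1) in $O(\ln(1/\omega))$ calls.

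PROPOSITION 6.1 *Let $\mathcal F$ have width $\tau$.*

*(i) $\kappa_\varepsilon(\mathcal F)\le n\ln\big(1+\varepsilon^2/(n\tau^2)\big)\le\varepsilon^2/\tau^2$.*

*(ii) $\kappa_1(\mathcal F)\le2\ln(1/\omega(\mathcal F))$.*

*(iii) If $\mathcal F=\{x:Ax\in K\}$ and $A\bar x+\mathbb B\subset K$, then $\kappa_1(\mathcal F)\le t^2\|\bar x\|^2+\ln\det(I+A^*A/t^2)$ for all $t>0$.*

*(iv) $\kappa_\varepsilon(\mathcal F_1\times\mathcal F_2)=\kappa_\varepsilon(\mathcal F_1)+\kappa_\varepsilon(\mathcal F_2)$, where a factor equal to a whole space contributes zero.*

PROOF. For (i), take $B=sI$ and $\|z\|=s/\tau$ in (5), with $s^2=n/(n+\varepsilon^2/\tau^2)$.

For (ii), let $\zeta$ be a standard Gaussian vector conditioned on $\mathcal F$, with mean $z$ and covariance $B^2$. For non-zero $a\in\mathcal F^*$, the variable $\langle a,\zeta\rangle$ is non-negative and has a log-concave density. The standard deviation of such a variable is at most its mean [16]. So $E(z,B)\subset\mathcal F$ by (4). The entropy of $\zeta$ is at most that of a Gaussian with the same covariance, that is,

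$$\ln\omega+\tfrac n2\ln(2\pi)+\tfrac12(\|z\|^2+\operatorname{tr}B^2)\le\tfrac n2\ln(2\pi e)+\tfrac12\ln\det B^2 .$$

Rearranging gives (ii).

For (iii), take $z=t\bar x$ and $B=(I+A^*A/t^2)^{-1/2}$, and note that $\|AB\|\le t$. For (iv), the direct sum of the two optimal solutions is feasible and satisfies (6). $\square$

EXAMPLE 6.1 Let $\mathcal F$ be the product of a planar cone of width $1/k$ and the second-order cone of dimension $k^2$. By (i) and (iv), $\kappa_1\le2\ln(1+k^2/2)+2$, so our algorithm makes $O(\ln k)$ calls. On the other hand $\tau\le1/k$, $n=k^2+2$ and $\omega\le e^{-k^2/4}$. Hence the bounds $1/\tau^2$, $\ n\ln(1+1/(n\tau^2))$ and $\ln(1/\omega)$ are all $\Omega(k^2)$.

EXAMPLE 6.2 By (7), $\kappa_\varepsilon(\mathbb R_+)=\ln(1+\varepsilon^2)$, so $\kappa_\varepsilon(\mathbb R^n_+)=n\ln(1+\varepsilon^2)$. The cone of positive semi-definite $k\times k$ matrices has width $1/\sqrt k$ and lies in the cone of matrices with non-negative diagonal. Its value of $\kappa_\varepsilon$ is therefore between $k\ln(1+\varepsilon^2)$ and $k\varepsilon^2$, and its local complexity is $\Theta(1+\varepsilon^2k)$.

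EXAMPLE 6.3 Perturbations cannot be replaced by rotations in Theorem 5.1. Let $D$ be the dilation along $(1,\dots,1)$ and let $\mathcal F=D^{-1}\mathbb R^n_+$. By Lemma 2.3 and (7), $n\ln2=\kappa_1(D\mathcal F)\le5\kappa_1(\mathcal F)$. However, the generators of $\mathcal F^*$ have positive inner products with one another. So on any rotated copy of $\mathcal F$, the first cut returned is itself a solution.

**6.2 Translates of a Convex Body** Let $C$ be a compact convex set with non-empty interior in a Euclidean space $Z$. Let $\rho_r$ be the largest inradius of $DC$ over products $D$ of $r$ dilations.

THEOREM 6.1 *For every $C$ and every $\varepsilon>0$, the number of oracle calls needed to find an interior point of an unknown translate $C+v$ with $\|v\|\le\varepsilon$ is*

$$\Theta\Big(1+\min_{r\ge0}\{r+\varepsilon^2/\rho_r^2\}\Big).$$

*The constants are absolute, and the statement holds for both deterministic and randomized algorithms.*

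PROOF. For $h>0$, consider the cone in $\mathbb R\times Z$ generated by $\{h\}\times(C+v)$. Restricting an oracle for this cone to the slice at height $h$ gives an oracle for $C+v$. Conversely, one call for $C+v$ answers a call $(s,u)$ for the cone. If $s\le0$, return $(1,0)$. Otherwise call the oracle at $u'=hu/s$, and normalize $(-\langle d,u'\rangle/h,\ d)$ if it returns $d$.

For the upper bound, fix $r$. Scale the problem by $2/\rho_r$ and translate it so that $2B\mathbb B\subset C$, where $B\preceq I$ and $\det B=2^{-r}$ as in Lemma 2.1. Now $\|v\|\le2\varepsilon/\rho_r$. For $h$ large enough, uniformly in $v$, the cone contains the ellipsoid with center $(h,v)$ and matrix $1\oplus B$. Apply Theorem 4.1 with $x^0=(h,0)$ and $\Delta\le16\varepsilon^2/\rho_r^2+r\ln4$.

For the lower bound, let $(z_\alpha,B_\alpha)$ attain $\kappa_0(\alpha C)$ for $\alpha>0$, and put $\Lambda(\alpha)=-\ln\det B_\alpha^2$. The matrix $B_\alpha/\alpha$ minimizes the strictly convex function $\alpha^2\operatorname{tr}P^2-\ln\det P^2$ over a compact convex set that does not depend on $\alpha$. So it is unique and continuous in $\alpha$. Moreover $\Lambda(\alpha)\to\infty$ as $\alpha\to0$, and $\Lambda(\alpha)=0$ once $\alpha C$ contains a unit ball. Choose $\alpha$ with $\Lambda:=\Lambda(\alpha)=\alpha^2\varepsilon^2$.

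By Lemma 3.1, $B_\alpha\preceq I$. Lemma 2.2 then gives $\rho_r\ge1/(2\alpha)$ for some $r\le\Lambda$. Hence $\min_r\{r+\varepsilon^2/\rho_r^2\}\le5\Lambda$.

The vectors and weights in (6) form a contact system of depth $\Lambda$, with $\Sigma=B_\alpha^2$. The cone generated by $\{1\}\times(\alpha C-z_\alpha)$ satisfies (12) with $z=(1,0)$. The shears of Proposition 5.1 translate its slice by vectors of squared norm at most $\operatorname{tr}(I-\Sigma)\le\Lambda=\alpha^2\varepsilon^2$. These correspond to translations of $C$ by at most $\varepsilon$, so at least $c_0(1+\Lambda)$ calls are needed. $\square$

When $C$ is a ball of radius $\rho$ in dimension $n$, we have $2^{\lfloor r/n\rfloor}\rho\le\rho_r\le2^{r/n}\rho$. Theorem 6.1 then gives $\Theta(1+n\ln(1+\varepsilon^2/(n\rho^2)))$, which is the worst-case order found in [19].
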